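# Sobolev error and spurious wiggles in nonparametric regression: the exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobolev error of order $m$ has been proposed as a performance criterion that agrees with the visual quality of a fitted curve. We ask whether an estimator can be optimal for this criterion without showing more wiggles than the true function has. Fix $1\le k<m$. Call an estimator honest if, for every $f\in W^{m,2}[0,1]$, with probability at least $1-\alpha$ its $k$th derivative has no more sign changes than $f^{(k)}$. For equally spaced points and normal errors, we show that the minimax Sobolev risk of honest estimators over a Sobolev ball of smoothness $s>m$ has exact order
$$n^{-2(s-m)/(2s+1)}+n^{-2/(2k+3)}.$$
Thus honesty costs nothing in rate up to $s^*=m+(2m+1)/(2k+1)$, and further smoothness brings no gain. Beyond $s^*$, every estimator with the usual optimal rate shows a spurious wiggle with probability tending to one along some sequence of smooth functions. A single honest estimator attains the displayed rate without knowing the smoothness, the radius or the error variance. The proof rests on an interpolation inequality for removing sign changes from a smooth function.

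## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from observations
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
Lukas (2014) showed that the prediction error can give the same score to a good estimate and to a very wiggly one. He argued that a performance criterion should be suitable for estimation and also agree with what the eye sees, an issue raised earlier by Marron and Tsybakov (1995). For $f\in W^{m,2}[0,1]$, he proposed the Sobolev error, which for a uniform design is
$$W(\hat f)=\int_0^1(\hat f-f)^2\,dx+\int_0^1(\hat f^{(m)}-f^{(m)})^2\,dx .$$
This criterion detects extreme undersmoothing, and it controls the derivatives of orders $k=1,\dots,m-1$ uniformly.

It does not follow that an estimator which is optimal for $W$ looks right. A basic visual requirement is that the estimate should have no more turning points, or inflection points, than $f$. Let $S_k(f)$ be the number of sign changes of $f^{(k)}$, and fix $\alpha\in(0,1)$. We call an estimator *honest* (of order $k$) if
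$$\Pr\nolimits_f\{S_k(\hat f)>S_k(f)\}\le\alpha\quad\text{for every } f\in W^{m,2}[0,1]. \tag{1}$$
For equally spaced points, normal errors and all $1\le k<m$, this paper determines the best rate for the Sobolev risk that is compatible with (1).

Guarantees like (1) are well established. Donoho (1988) gave lower confidence bounds for the number of modes of a density. Davies and Kovac (2001) and Davies et al. (2009) minimize the number of local extremes, or of inflection points, over a multiresolution confidence region. Their pointwise rates, such as $(\log n/n)^{1/3}$ between extremes, contain logarithmic factors. Kovac (2007) and Davies et al. (2009) also combine shape and smoothness regularization. Related tests are studied by Dümbgen and Spokoiny (2001), Juditsky and Nemirovski (2002) and Baraud et al. (2005). Without (1), the optimal rate for smoothness $s$ is $n^{-2(s-m)/(2s+1)}$ (Stone, 1982). We know of no published result that decides when this rate survives under (1).

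Section 2 gives the answer: it survives exactly when $s\le m+(2m+1)/(2k+1)$. For turning points and the usual choice $m=2$, the threshold is $11/3$. No honest estimator then has worst-case Sobolev risk of smaller order than $n^{-2/5}$, even over a bounded set of quadratics.

The lower bound is short, and most of the work lies in attaining it. Wiggles that the data do not confirm must be removed by a change that is small in $m$ derivatives and creates no new wiggles. Section 3 solves this approximation problem. In comonotone and copositive approximation (see Kopotun et al., 2011), the given function already has the desired shape and the change points are prescribed. Here the shape has to be repaired, and the change points are allowed to move. Section 4 constructs the estimator, and Section 5 describes the scope of the results. The proofs are in the Appendix.

## 2. The Sobolev error and spurious wiggles

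### 2.1. Illustration of the problem

Take $m=2$ and $k=1$. The parabola $f(x)=(x-\delta)^2/2$ has a turning point at $\delta$. Flattening it on $[0,\delta]$ gives a nondecreasing function at squared $L_2$ distance of order $\delta^5$. If $\delta$ is a small multiple of $n^{-1/5}$, the data cannot separate the two functions. An honest estimate must therefore often be monotone when the truth is $f$.

The flattening costs only $O(n^{-1})$ in prediction error. However, the derivative of any monotone estimate differs from $f'$ by at least $\delta$ somewhere. Its Sobolev error is thus at least of order $\delta^2\asymp n^{-2/5}$. The main theorem says that, over each Sobolev ball, no arrangement of wiggles forces a worse rate than the larger of this one and the usual rate.

### 2.2. Asymptotic analysis of the honest risk

**Assumption A1.** The errors $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

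**Assumption A2.** The design points are $x_i=(i-1)/(n-1)$.

Throughout, $k$ and $m$ are integers with $1\le k<m$, and
$$r=m-k,\qquad \nu=k+\tfrac12,\qquad s^*=m+\frac{2m+1}{2k+1}.$$
Let $\|\cdot\|_t$ be the norm of $W^{t,2}[0,1]$ for real $t\ge0$, and let $\mathcal F(s,R)=\{f:\|f\|_s\le R\}$. Estimators take values in $W^{m,2}[0,1]$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constant factors, so $W(\hat f)\asymp\|\hat f-f\|_m^2$. In statistical statements the constants may depend on $m,k,\alpha,s,R,\sigma$. In Section 3 they depend only on the orders of differentiation.

**Theorem 1.** Suppose that A1 and A2 hold. For every $s>m$ and $R>0$, as $n\to\infty$,
$$\inf_{\hat f\ \mathrm{honest}}\ \sup_{f\in\mathcal F(s,R)}EW(\hat f)\asymp
\begin{cases}n^{-2(s-m)/(2s+1)},& m<s\le s^*,\\ n^{-2/(2k+3)},& s\ge s^*.\end{cases}$$
The lower bound allows randomized estimators that depend on $s,R,\sigma$. The upper bound is attained for all $s,R,\sigma$ by one nonrandomized estimator. It depends only on the data and on $m,k,\alpha$, and it is honest for every $n$.

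**Proof.** See the Appendix.

The next result describes the obstruction in more detail.

**Theorem 2.** Suppose that A1 and A2 hold, and let $s>m$ and $R>0$.

(a) For all large $n$, there is a polynomial $f\in\mathcal F(s,R)$ of degree $k+1$ at which every honest estimator satisfies
$$EW(\hat f)\ \ge\ \big(E\|\hat f-f\|_0^2\big)^{1-\nu/m}\big(EW(\hat f)\big)^{\nu/m}\ \gtrsim\ n^{-2/(2k+3)}.$$

(b) Suppose that a sequence of estimators has $\sup_{\mathcal F(s,R)}EW(\hat f)=o(n^{-2/(2k+3)})$. Then there are $C^\infty$ functions $g_n$, bounded in $C^{k+1}$, such that $g_n^{(k)}\ge0$ and $\Pr_{g_n}\{S_k(\hat f)\ge1\}\to1$.

(c) If the sign changes in (1) are counted only in $[1/4,3/4]$, every honest estimator still has $\sup_{\mathcal F(s,R)}EW(\hat f)\gtrsim n^{-4/(2k+5)}$.

**Proof.** See the Appendix.

Part (b) applies to every estimator that attains the usual rate for some $s>s^*$. Part (c) shows that the rate still saturates when wiggles near the end points are ignored.

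## 3. Removal of small wiggles in a Sobolev norm

In this section, $u$ plays the role of the $k$th derivative of a preliminary estimate. For continuous $u$ and continuous $g\ge0$, let $Z_g(u)$ be the number of sign changes of $u$ on the set $\{|u|>g\}$. Thus $Z_0(u)$ counts all sign changes, while $Z_g(u)$ ignores excursions below the tolerance $g$. We measure the tolerance by
$$D(g)^2=\sup\sum_j\Big(\min_{I_j}g\Big)^2|I_j|^{2\nu},$$
where the supremum is over finite families of disjoint closed intervals. This is the quantity that statistical tests can control.

### 3.1. Interior wiggles

Cutting off an excursion creates corners. Adding a wide smooth bump avoids corners, but it can create sign changes where $u$ nearly vanishes with the opposite sign. The correction may therefore have to change sign itself. The key observation is that each such change is accompanied by two zeros of the function being corrected, and these zeros make the excursion correspondingly small.

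A *cutoff* for an interval $I$ is a function $\chi\in C^\infty[0,1]$ that vanishes outside $I$ and satisfies $0\le\chi\le1$ and $|\chi^{(i)}|\lesssim|I|^{-i}$. Zeros are counted with multiplicity. For a $C^N$ function, a point where all derivatives of orders $0,\dots,N$ vanish counts as $N+1$ zeros.

**Lemma 1.** Let $Z_g(u)<\infty$ and $N\ge1$. Let $I\subset[0,1]$ be a closed interval of length $d$ on which $u\in C^N$ and $|u^{(i)}|\le Ad^{-i}$ for $0\le i\le N$. Let $\chi$ be a cutoff for $I$, and let $\Omega$ be a component of $\{g>0\}$ on which $\chi=1$. Suppose that $g$ vanishes at $e\in\{1,2\}$ of the ends of $\Omega$. Put $\ell=|\Omega|$, $G=\sup_\Omega g$ and
$$\kappa=C_1\{AG(\ell/d)^e\}^{1/2},$$
where $C_1$ is a sufficiently large constant. If $N\le2$, one may take $\kappa=2G$ instead.

Let $\mathcal P$ be the set of polynomials of degree at most $N$ with $\max_I|P|\le\kappa$. Suppose that $\kappa\le A$, and that $u+\chi P$ has at most $N$ zeros in $I$ for every $P\in\mathcal P$. Then some $P\in\mathcal P$ satisfies
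$$Z_{g1_{\Omega^c}}(u+\chi P)\le Z_g(u).$$

**Proof.** See the Appendix.

Applying the lemma at a scale that varies with position gives an inequality of Gagliardo–Nirenberg type.

**Theorem 3.** Let $q\ge3$ be an integer with $q>r$, and suppose that
$$\theta:=\frac{q-r}{q+k}\le\min\Big\{\frac12,\frac4{2k+5}\Big\}. \tag{2}$$
If $u\in W^{q,2}[0,1]$, $g(0)=g(1)=0$ and $Z_g(u)<\infty$, then
$$\inf\{\|w-u\|_r: Z_0(w)\le Z_g(u)\}\lesssim D(g)^\theta\,\|u\|_q^{1-\theta}.$$

**Proof.** See the Appendix.

The constant does not depend on the number or the spacing of the sign changes. The condition $\theta\le4/(2k+5)$ is necessary. Indeed, for $u=(x-\frac12)^2-\delta^2$ and $g=\max(-u,0)$, the left side has order $\delta^2$, while $D(g)\asymp\delta^{k+5/2}$.

### 3.2. Wiggles at the end points

An excursion at an end point is bounded by only one zero, and it needs a separate hypothesis. From now on, put
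$$\beta=s^*-\nu=r+\tfrac12+r/\nu,\qquad q=\lceil\beta+\tfrac12\rceil .$$
The number $\beta$ is not an integer, since $2(2k+1)\beta$ is odd. We have $q\ge3$. Also $q-r\le r+1\le m$ and $(q-r)\nu<2\nu+r\le2m$, and these two inequalities give (2).

**Theorem 4.** Let $u\in W^{q,2}[0,1]$, let $g=|u|$ wherever $g>0$, and let $Z_g(u)<\infty$. Let $0<h\le1/4$, $b>0$ and $H=bh^{r-1/2}$. Suppose that
$$D(g)\le bh^m,\qquad \|u\|_q\le bh^{r-q},\qquad \|u\|_{C^\beta}\le Hh^{-\beta}. \tag{3}$$
For each end point of $[0,1]$ at which $g>0$, let $\ell$ be the smaller of $h$ and the length of the component of $\{g>0\}$ containing it. Suppose that, within distance $\ell$ of that end point,
$$g\le H\{1+h^{1/2}(h/\ell)^\nu\}. \tag{4}$$
Then there is a function $w$ with $Z_0(w)\le Z_g(u)$ and $\|w-u\|_r\lesssim b$.

**Proof.** See the Appendix.

## 4. An honest estimator with the optimal rate

The observations with odd indices form a training sample, and the others form a test sample. Ties below are broken by fixed measurable rules.

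**Step 1: a pilot estimate.** Group the training points into $n_1\asymp n$ disjoint pairs of neighbors. Let $\tau^2$ be the mean squared difference of the responses within pairs. If $e^{-n_1/16}>\alpha/2$, set $\hat f=0$ and stop.

Otherwise, let $L=q+k$, and let $V_K$ be the space of splines of degree $L$ with simple knots at the points $i/K$. Here $K$ runs over the powers of 2 up to $\sqrt n$. Choose $\hat K$ and $p\in V_{\hat K}$ to minimize the training residual sum of squares plus $17\tau^2\dim V_K$.

Put $u=p^{(k)}$. Partition $[0,1]$ into the smallest number of consecutive intervals $\Gamma_1,\dots,\Gamma_{N_0}$ such that $\varsigma_ju\ge0$ on $\Gamma_j$ for alternating signs $\varsigma_j$. Then $N_0\le(q+1)\hat K$, and $u$ vanishes at the common end points.

**Step 2: tests of the wiggles.** In this step, functions are identified with their vectors of values at the test points. Let $\mathcal C_j$ be the cone of vectors $v$ such that $\varsigma_j\Delta^kv\le0$ for every $k$th difference formed from consecutive test points in $\Gamma_j$. Let $\phi_j$ be the normalized residual from projecting $p$ onto $\mathcal C_j$, with $\phi_j=0$ if $p\in\mathcal C_j$. The $\phi_j$ have disjoint supports, and
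$$\langle p,\phi_j\rangle=\operatorname{dist}(p,\mathcal C_j),\qquad \langle v,\phi_j\rangle\le0\quad(v\in\mathcal C_j). \tag{5}$$

Suppose that an interval $I$ contains at least $k+1$ test points. Form $k+1$ adjacent blocks of these points, of equal and maximal size. Let $\langle v,\Lambda_I\rangle$ be the $k$th difference of the block means of $v$, divided by the $k$th power of the distance between successive block centers. This is a nonnegative combination of the consecutive $k$th differences in $I$. The mean value theorem and a direct calculation of the Euclidean norm give, for $v\in C^k$,
$$\min_Iv^{(k)}\le\langle v,\Lambda_I\rangle\le\max_Iv^{(k)},\qquad |\Lambda_I|\asymp n^{-1/2}|I|^{-\nu}. \tag{6}$$

If $u(0)\ne0$, let $\ell_0$ be the smaller of $1/\hat K$ and the first zero of $u$, if there is one. On $[0,\ell_0]$, $u$ is a polynomial of degree at most $q$. Markov's inequality for polynomials gives an interval $I\subset[0,\ell_0)$ of length $\ell_0/(8q^2)$ on which $|u|\ge\frac12\max_{[0,\ell_0]}|u|$. Put $\phi_-=\varsigma_1\Lambda_I/|\Lambda_I|$. If $u(0)=0$, or if $I$ contains too few test points, put $\phi_-=0$. Define $\phi_+$ in the same way at the end point 1.

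Call a set $J\subset\{1,\dots,N_0\}$ *removable* if
$$\frac1{N_0}\sum_{j\in J}\langle y,\phi_j\rangle_+^2+1_{\{1\in J\}}\langle y,\phi_-\rangle_+^2+1_{\{N_0\in J\}}\langle y,\phi_+\rangle_+^2\le\frac{6\tau^2}{\alpha}. \tag{7}$$
The empty set is removable. Let $\hat M$ be the least number of sign changes of $(\varsigma_j)_{j\notin J}$ over removable sets $J$. Obtaining a confidence bound from unrejected intersection hypotheses in this way follows the idea of closed testing (see Goeman and Solari, 2011).

**Step 3: projection.** Choose $\hat f$ with $S_k(\hat f)\le\hat M$ so that $\|\hat f-p\|_m$ is within $1/n$ of its infimum under this constraint. The choice can be made measurable by using a countable dense subset of each constraint set.

## 5. Scope of the results

Condition (1) controls the number of wiggles, and makes no claim about their locations. The estimator is constructed to establish the rate, and we do not give an efficient algorithm for Step 3. We do not treat the case $k=m$, unequally spaced designs or multivariate smoothing. The bound in Theorem 2(c) is not claimed to be sharp.

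## Appendix

**Proof of Theorem 2.** Let $\chi_0$ be a smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\psi(t)=\chi_0(t/T)t^k/k!$. Then $\psi^{(k)}=1$ on $[-T,T]$, and $|\psi^{(k)}|\le C$ with $C$ independent of $T$. Fix $T=C+1$.

Take $(z,j)=(0,1)$ for (a) and (b), and $(z,j)=(\frac12,2)$ for (c). For $0<\delta\le1/8$, define
$$f_\delta(x)=c_R\Big\{\frac{j!\,(x-z)^{k+j}}{(k+j)!}-\frac{\delta^j(x-z)^k}{k!}\Big\},\qquad g_\delta(x)=f_\delta(x)+c_R\delta^{k+j}\psi\Big(\frac{x-z}{\delta}\Big).$$
Here $c_R>0$ is small enough that all $f_\delta$ lie in $\mathcal F(s,R)$. With $t=(x-z)/\delta$,
$$g_\delta^{(k)}(x)=c_R\delta^j\{t^j-1+\psi^{(k)}(t)\}\ge0\quad\text{on }[0,1].$$
The $g_\delta$ are bounded in $C^{k+1}$, and $\sum_i(f_\delta-g_\delta)^2(x_i)\lesssim(n\delta+1)\delta^{2k+2j}$. Take $\delta=\gamma n^{-1/(2k+2j+1)}$ with $0<\gamma\le1$. The two distributions of the data are then within $O(\gamma)$ in total variation.

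Let $\mathcal E$ be the event that $\hat f^{(k)}$ has no sign change on the interval where sign changes are counted. On that interval, $f_\delta^{(k)}$ takes both of the values $\pm c_R\delta^j$. Hence, on $\mathcal E$, the Gagliardo–Nirenberg inequality gives
$$\delta^{j}\lesssim\|\hat f^{(k)}-f_\delta^{(k)}\|_\infty\lesssim\|\hat f-f_\delta\|_0^{1-\nu/m}\|\hat f-f_\delta\|_m^{\nu/m}. \tag{8}$$

Honesty at $g_\delta$ implies $\Pr_{f_\delta}(\mathcal E)\ge(1-\alpha)/2$ for a small fixed $\gamma$. Squaring (8), taking expectations and applying Hölder's inequality proves (a) and (c).

For (b), inequality (8) and Markov's inequality show that $\Pr_{f_\delta}(\mathcal E)\to0$ if $\gamma\to0$ sufficiently slowly. Then $\Pr_{g_\delta}(\mathcal E)\to0$ as well. ∎

**Sign patterns.** The next two proofs use the following facts. The count $Z_g(w)$ is lower semicontinuous under uniform convergence of $g$ and $w$. We have $Z_g(w)\le M$ if and only if there is a step function $\varsigma$, with values $\pm1$ and at most $M$ jumps, such that $\varsigma w\ge-g$ away from the jumps. We call such a $\varsigma$ a *pattern*.

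If a component of $\{w\ne0\}$ contains a jump, resetting $\varsigma$ to the sign of $w$ on that component does not increase the number of jumps. So the pattern can be taken constant on every component. A component is *wrong* if $\varsigma w<0$ on it. On a wrong component $|w|\le g$, so it lies in a single component of $\{g>0\}$.

**Proof of Lemma 1.** We use a descent argument of the kind associated with Łojasiewicz inequalities. Put $M=Z_g(u)$. Let $g_\lambda$ equal $\lambda g$ on $\Omega$ and $g$ elsewhere. Consider the pairs $(\lambda,P)\in[0,1]\times\mathcal P$ such that
$$\max_I|P|\le\kappa(1-\sqrt\lambda),\qquad Z_{g_\lambda}(u+\chi P)\le M. \tag{9}$$
They form a compact set containing $(1,0)$. Take a pair with the smallest $\lambda$. It suffices to derive a contradiction from $\lambda>0$.

*The direction of descent.* Put $w=u+\chi P$, and take a pattern $\varsigma$ for $w$ and $g_\lambda$ that is constant on components. If a wrong component ends at a jump in the interior of $I$, reverse $\varsigma$ on that component. This does not increase the number of jumps. Since $w$ has finitely many zeros in $I$, after finitely many reversals no such component remains.

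Every jump in the interior of $I$ is now a zero of odd multiplicity. Call the jump *simple* if the zero is simple, and *multiple* otherwise. A multiple jump has multiplicity at least 3.

Let $B\subset I$ consist of the points of wrong components and of all zeros other than simple jumps. It is a finite union of points and closed intervals. Let $\mathcal T$ consist of the multiple jumps, together with the midpoint of each gap between successive components of $B$ that contains an odd number of jumps. With a suitable choice of sign, the polynomial
$$Q(x)=\pm\prod_{t\in\mathcal T}\frac{x-t}{d}$$
satisfies $\varsigma Q\ge0$ on a neighborhood of $B$ in $I$. Also $|Q|\le1$ on $I$.

*Counting zeros.* Let $x$ lie in a wrong component $U\subset\Omega$. At least $e$ ends of $U$ are zeros of $w$, and they lie within $\ell$ of $x$. To each $t\in\mathcal T$ we assign two further zeros within $2|x-t|$ of $x$:

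- If $t$ is a multiple jump, we use $t$ twice.
- If $t$ is the midpoint of a gap, we use one jump in the gap and the end of the gap farther from $x$.

The ends of $U$ are neither multiple jumps nor far ends of gaps. A multiple jump is used at most three times, and any other zero at most once. So no multiplicity is exceeded, and $e+2|\mathcal T|\le N$.

Since $\kappa\le A$, we have $|w^{(i)}|\lesssim Ad^{-i}$ for $i\le N$. The remainder formula for Hermite interpolation at the chosen zeros gives
$$|w(x)|\lesssim A(\ell/d)^eQ(x)^2 .$$
Also $|w(x)|\le\lambda G$. The geometric mean of these bounds gives, for large $C_1$,
$$|w(x)|\le\tfrac12\kappa\sqrt\lambda\,|Q(x)|. \tag{10}$$
If $N\le2$, then $\mathcal T$ is empty and (10) holds with $\kappa=2G$. There is at least one wrong component in $\Omega$, since otherwise $(0,P)$ would satisfy (9). In particular, $\deg Q\le N$.

*The descent step.* For small $\eta>0$, put $w_\eta=w+\frac12\eta\kappa\sqrt\lambda\,\chi Q$. Near $B$ we have $\varsigma w_\eta\ge\varsigma w$. On the wrong components in $\Omega$, (10) gives $\varsigma w_\eta\ge-(1-\eta)\lambda g$.

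Near each simple jump, $w_\eta$ is strictly monotone and has one zero, and we move the jump to that zero. On the remaining compact part of $I$, $\varsigma w$ is positive, and so is $\varsigma w_\eta$. Nothing changes outside $I$. Thus $Z_{g_{(1-\eta)\lambda}}(w_\eta)\le M$. Finally,
$$\kappa(1-\sqrt\lambda)+\tfrac12\eta\kappa\sqrt\lambda\le\kappa\{1-\sqrt{(1-\eta)\lambda}\}.$$
So (9) holds with $(1-\eta)\lambda$ in place of $\lambda$, which is a contradiction. ∎

**Proof of Theorem 3.** Put $M=Z_g(u)$ and choose a pattern that is constant on components. Replace $g$ by the smaller continuous function that equals $|u|$ on wrong components and 0 elsewhere. We still have $Z_g(u)\le M$. Now $u$ vanishes at both ends of every component of $\{g>0\}$.

*A local scale.* We use a stopping rule of Calderón–Zygmund type, as in Fefferman and Phong (1978). Put
$$a(x,d)=\sum_{i<q}|u^{(i)}(x)|d^i,\qquad \omega(I)=|I|^{q-1}\int_I|u^{(q)}| .$$
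Call a closed interval $I$ *regular* if $\omega(I)<c_0a(x,|I|)$ for all $x\in I$, where $c_0\le1/(2q)$ is a small constant. Since $a(x,d)/d^{q-1}$ is nonincreasing in $d$, subintervals of regular intervals are regular.

Taylor's formula and the equivalence of norms on polynomials give, for $x,x'\in I$,
$$a(x,|I|)\lesssim\max_I|u|+\omega(I)\lesssim a(x',|I|)+\omega(I). \tag{11}$$
For small $c_0$, a regular interval therefore has the following properties.

(i) $a(x,|I|)\asymp\max_I|u|$ for all $x\in I$.

(ii) There is a subinterval of length comparable to $|I|$ on which $|u|\ge\frac12\max_I|u|$.

(iii) There is a constant $c_1>0$ with the following property. If $|v^{(i)}|\le c_1|I|^{-i}\max_I|u|$ on $I$ for $0\le i\le q$, then $u+v$ has at most $q-1$ zeros in $I$.

Property (ii) follows from the bound on $u'$ in (i). For (iii), Rolle's theorem shows that a function with $q$ zeros in $I$ satisfies $a(x,|I|)\le q\,\omega(I)$, with $a$ and $\omega$ computed for that function. This is impossible for $u+v$ when $c_1$ is small.

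Write $I(x,d)=[x-d,x+d]\cap[0,1]$, and fix $h_0\in(0,1/2)$. Define
$$\delta(x)=\max\big\{h_0,\ \sup\{d\le1:I(x,d)\text{ is regular}\}\big\},\qquad A(x)=a(x,\delta(x)),$$
where $\sup\emptyset=0$. The function $\delta$ is 1-Lipschitz. Call $I(x,\delta(x)/2)$ the *window* at $x$. The values of $\delta$ on a window are comparable to its length. If $\delta(x)>h_0$, the window is regular, and the values of $A$ on it are comparable to one another.

Let $F$ be the sum of $\|u\|_q$ and the Hardy–Littlewood maximal function of $u^{(q)}$. Then $\|F\|_0\lesssim\|u\|_q$, and
$$A(x)\lesssim\delta(x)^qF(x)\quad\text{for all }x. \tag{12}$$
If $\delta(x)\le1/2$, this follows from (11), because $I(x,2\delta(x))$ is not regular. Otherwise it follows from the Sobolev inequality.

*Short components.* Fix a small constant $\varepsilon\le1/4$. Call a component $\Omega$ of $\{g>0\}$ *short* if it contains a point $x_\Omega$ with $\delta(x_\Omega)>h_0$ and $|\Omega|\le\varepsilon\delta(x_\Omega)$. Assign to it the window at $x_\Omega$.

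These windows have bounded overlap. Indeed, suppose that several of them contain $x$, and that their components lie on one side of $x$. The window of the farthest component contains all these components, and it contains at most $q-1$ zeros. Since every window has length at least $h_0/2$, there are only finitely many short components.

Apply Lemma 1 to them in turn, with $N=q-1$, $e=2$ and $A$ a fixed multiple of $A(x_\Omega)$. Each correction has $\kappa\lesssim\varepsilon A$. By bounded overlap, any sum $v$ of permitted corrections, with at most one from each window, satisfies
$$|v^{(i)}(x)|\lesssim\varepsilon A(x)\delta(x)^{-i},\qquad 0\le i\le q, \tag{13}$$
with a constant independent of $\varepsilon$. For small $\varepsilon$, (13) and (iii) verify the hypotheses of the lemma at every step. We obtain $v$ satisfying (13) and
$$Z_{g1_O}(u+v)\le M,$$
where $O$ is the union of the components that are not short.

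Consider the correction in one window $I$, of length $d$. Since $u$ vanishes at both ends of $\Omega$, we have $G\lesssim A(\ell/d)^2$. Condition (2) says that $\theta\le\frac12$ and $2-2\theta\ge\nu\theta$. Therefore
$$\kappa/A\lesssim(G/A)^{1/2}(\ell/d)\lesssim(G/A)^\theta(\ell/d)^{2-2\theta}\le\{(G/A)(\ell/d)^\nu\}^\theta .$$
Apply (ii) to the closure of $\Omega$. It gives an interval $I'\subset I$ such that
$$\kappa\lesssim A^{1-\theta}(D_Id^{-\nu})^\theta,\qquad D_I:=\Big(\min_{I'}g\Big)|I'|^\nu . \tag{14}$$
By (12), $A\lesssim d^{q-1/2}\|F\|_{L_2(I)}$. The $W^{r,2}$ norm of the correction is thus at most a constant times
$$\kappa d^{1/2-r}\lesssim D_I^\theta\,\|F\|_{L_2(I)}^{1-\theta}. \tag{15}$$
The power of $d$ has cancelled, because $q-r-\theta(q+k)=0$.

*The other components.* Choose a maximal family of points $z_i\in O$ for which the intervals $I(z_i,\delta(z_i)/16)$ are disjoint. The family is finite. By the Lipschitz property of $\delta$, the intervals $I(z_i,\delta(z_i)/4)$ cover $O$, and the windows at the $z_i$ have bounded overlap. Take cutoffs $\chi_i$ for these windows, equal to 1 on the covering intervals, and put
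$$w=(u+v)\prod_i(1-\chi_i).$$
Then $w$ vanishes on $O$ and is a nonnegative multiple of $u+v$ elsewhere. Hence $Z_0(w)\le M$.

By (13), and since $r<q$, the derivatives of $w-(u+v)$ up to order $r$ are $O(A(x)\delta(x)^{-r})$. They vanish outside the windows. Let $I$ be the window at $z_i$, and let $d$ be its length.

- If $\delta(z_i)=h_0$, then (12) bounds the $W^{r,2}(I)$ norm of the change by $Ch_0^{q-r}\|F\|_{L_2(I)}$.
- If $\delta(z_i)>h_0$, the component containing $z_i$ is longer than $\varepsilon\delta(z_i)$. By (i) and (ii), there is an interval $I'\subset I$ with $|I'|\asymp d$ and $\min_{I'}g\gtrsim A(z_i)$. So (14) holds with $\kappa=A=A(z_i)$, and (15) again bounds the change.

*Summation.* A family of intervals with bounded overlap splits into a bounded number of disjoint families. Hence $\sum_ID_I^2\lesssim D(g)^2$. Summing the squares of the local bounds and using Hölder's inequality, we get
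$$\|w-u\|_r^2\lesssim D(g)^{2\theta}\|u\|_q^{2-2\theta}+h_0^{2(q-r)}\|u\|_q^2 .$$
Let $h_0\to0$. ∎

**Proof of Theorem 4.** We construct $u_1$ and $g_1\le g$ such that
$$g_1(0)=g_1(1)=0,\qquad Z_{g_1}(u_1)\le Z_g(u),\qquad \|u_1-u\|_r+h^{q-r}\|u_1-u\|_q\lesssim b. \tag{16}$$
Theorem 3 then completes the proof, since $(bh^m)^\theta(bh^{r-q})^{1-\theta}=b$. We treat the end point 0, assuming $g(0)>0$, by a change supported in $[0,1/2]$. The end point 1 is treated symmetrically.

Put $N=\lfloor\beta\rfloor$, $X=Hh^{-\beta}$ and $a(t)=\sum_{i\le N}|u^{(i)}(0)|t^i$. The ratio $a(t)/t^\beta$ decreases from $\infty$ to 0. Define $d$ by $a(d)=C_2Xd^\beta$. By (3), we can fix $C_2\ge4(N+1)$ so large that $d\le1/2$. Let $C_0\ge2$ be a further large constant.

*Case 1: $\ell=h$ or $d<C_0h$.* Here $|u|\lesssim H$ on $[0,h]$. This follows from (4) if $\ell=h$, and from Taylor's formula if $d<C_0h$. Multiply both $u$ and $g$ by $1-\chi$, where $\chi$ is a cutoff for $[0,h]$ with $\chi(0)=1$. This does not increase the count. The usual bounds for intermediate derivatives on $[0,h]$ give
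$$\|\chi u\|_r+h^{q-r}\|\chi u\|_q\lesssim h^{1/2-r}H+h^{q-r}\|u\|_q\lesssim b .$$

*Case 2: $\ell<h$ and $d\ge C_0h$.* We apply Lemma 1 with $I=[0,d]$, $\Omega=[0,\ell)$, $e=1$ and $A\asymp Xd^\beta$. If $N\le2$, we take $\kappa=2G$. Since $u(\ell)=0$, we have $G\lesssim G_0:=A\ell/d$. Hence
$$\kappa\lesssim G^\gamma G_0^{1-\gamma} \tag{17}$$
for $0\le\gamma\le\frac12$, and for all $0\le\gamma\le1$ if $N\le2$. In particular, $\kappa\lesssim A/C_0$.

If $u+\chi P$ had $N+1$ zeros in $I$, Rolle's theorem and the Hölder bound on its $N$th derivative would give
$$C_2Xd^\beta-O(\kappa)\le(N+1)Xd^\beta+O(\kappa).$$
This is false for large $C_0$, so the lemma applies.

Put $t=d/h$, so that $G_0\asymp Ht^{\beta-1}\ell/h$. We claim that $\kappa\lesssim Ht^{r-1/2}$. By (4), one of the following holds.

- $G\le2H$. Use (17) with $1-\gamma=(r-\frac12)/(\beta-1)$. This value is permitted: if $r\ge2$, then $\beta\le2r$ and so $\gamma\le\frac12$; if $r=1$, then $\beta\le13/6$ and so $N\le2$. The claim follows because $\ell\le h$.
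- $G\le2Hh^{1/2}(h/\ell)^\nu$. Use (17) with $\gamma=1/(1+\nu)$. The powers of $\ell/h$ cancel, and $(\beta-1)(1-\gamma)=r-\frac12+\frac\gamma2$. Thus $\kappa\lesssim Ht^{r-1/2}(ht)^{\gamma/2}$, and $ht=d\le1$.

Since $d\ge h$, the claim gives
$$\|\chi P\|_r+h^{q-r}\|\chi P\|_q\lesssim\kappa d^{1/2-r}\lesssim b .$$
This proves (16). ∎

**Proof of Theorem 1.** *Lower bound.* The bound $n^{-2(s-m)/(2s+1)}$ is classical and holds for all estimators (Stone, 1982). In the present model it follows from Assouad's lemma, applied to $K\asymp n^{1/(2s+1)}$ disjoint smooth bumps of width $1/K$ and height $cK^{-s}$ (see Tsybakov, 2009, Ch. 2). Theorem 2(a) gives the bound $n^{-2/(2k+3)}$. The two exponents agree at $s=s^*$.

*Honesty.* The estimate 0 is honest, so suppose that Step 1 does not stop. For every $f$, the variable $n_1\tau^2/(2\sigma^2)$ is noncentral chi-square with $n_1$ degrees of freedom. Hence
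$$\Pr(\tau<\sigma)\le\Pr(\chi^2_{n_1}<n_1/2)\le e^{-n_1/16}\le\alpha/2 .$$

Condition on the training sample, and let $J_f=\{j:\varsigma_jf^{(k)}\le0\text{ on }\Gamma_j\}$. By (5) and (6), each inner product that appears in (7) for $J=J_f$ has nonpositive mean and variance at most $\sigma^2$. The left side of (7) therefore has expectation at most $3\sigma^2$. If $\tau\ge\sigma$, then $J_f$ is removable with conditional probability at least $1-\alpha/2$.

For each $j\notin J_f$, the function $f^{(k)}$ takes the sign $\varsigma_j$ somewhere in $\Gamma_j$. So $\hat M\le S_k(f)$ whenever $J_f$ is removable. This proves (1).

*The pilot estimate.* By the inclusion of Sobolev balls, it suffices to bound the risk for $m<s\le s^*$. Let $f\in\mathcal F(s,R)$ and let $n$ be large. Take a power of two $K_*\asymp n^{1/(2s+1)}$, and put $h_*=1/K_*$. Note that $s^*\le L$.

We use two standard spline estimates (see Schumaker, 2007; fractional orders follow by interpolation). First, $\|v\|_t\lesssim K^t\|v\|_0$ for $v\in V_K$ and $0\le t\le L$. Second, there is $p_*\in V_{K_*}$ with
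$$\|f-p_*\|_j\lesssim h_*^{s-j}\quad(0\le j\le m),\qquad \|p_*\|_t\lesssim h_*^{s-t}\quad(s\le t\le L).$$
Such a $p_*$ is obtained by mollifying an extension of $f$ at scale $h_*$ and applying a quasi-interpolant.

Comparison of sums with integrals shows that the mean of $v^2$ over either half of the design is $O(\|v\|_0^2+n^{-2}\|v\|_1^2)$. For $v\in V_K$ with $K\le\sqrt n$, this mean is comparable to $\|v\|_0^2$.

The next step is the usual argument for penalized least squares (Birgé and Massart, 2001). Let $|\cdot|$ be the Euclidean norm on the training sample, and let $\Pi_K$ be the projection onto $V_K$. Put
$$\xi=\max_K\big(|\Pi_K\epsilon|^2-4\tau^2\dim V_K\big)_+ .$$
The spaces are nested, so
$$2\langle\epsilon,p-p_*\rangle\le4|\Pi_{\max(\hat K,K_*)}\epsilon|^2+\tfrac14|p-p_*|^2 .$$
Comparing the penalized criterion at $p$ and at $p_*$ now gives
$$\tfrac12|p-f|^2+\tau^2\dim V_{\hat K}\le\tfrac32|p_*-f|^2+33\tau^2\dim V_{K_*}+4\xi. \tag{18}$$

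Let $Y=1+\xi+\tau^2+\tau^{-2}$. Each fixed moment of $Y$ is bounded, uniformly over $f\in\mathcal F(s,R)$ and large $n$. For $\tau^{\pm2}$, this follows from the chi-square representation above. On $\{\tau\ge\sigma\}$, the variable $\xi$ has an exponential tail, as is seen by summing the bound $\Pr(\chi^2_j>4j+t)\le e^{-t/4-j/2}$ over the dimensions $j$. On the exponentially unlikely complement, $\xi\le|\epsilon|^2$.

Write $a\preceq a'$ if $a\le CY^Ca'$ for a constant $C$. From (18), $\hat K\preceq K_*$ and $\|p-p_*\|_0\preceq h_*^s$. The spline estimates and the Sobolev inequalities then give
$$\begin{gathered}\|p-f\|_j\preceq h_*^{s-j}\quad(0\le j\le m),\qquad \|u-f^{(k)}\|_\infty\preceq h_*^{s-\nu},\qquad \|u\|_\infty\preceq1,\\ \|u\|_q\preceq h_*^{s-L},\qquad \|u\|_{C^\beta}\lesssim\|p\|_{s^*}\preceq h_*^{s-\nu-\beta}.\end{gathered}\tag{19}$$

*Size of the removable wiggles.* Let $J$ attain $\hat M$. Let $g=|u|$ on $\bigcup_{j\in J}\Gamma_j$, and let $g=0$ elsewhere. Then $g$ is continuous and $Z_g(u)\le\hat M$. With $\epsilon$ now denoting the test errors, define $\zeta\ge0$ by
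$$\zeta^2=N_0^{-1}\sum_j\langle\epsilon,\phi_j\rangle^2+\langle\epsilon,\phi_-\rangle^2+\langle\epsilon,\phi_+\rangle^2 .$$
Given the training sample, $E\zeta^2\le3\sigma^2$.

An interval $I$ with $\min_Ig>0$ lies in one $\Gamma_j$ with $j\in J$. If it contains at least $k+1$ test points, then $\varsigma_j\langle p-v,\Lambda_I\rangle\ge\min_Ig$ for every $v\in\mathcal C_j$. By (6), the sum of squares of $p-v$ over $I$ is then at least a constant times $n(\min_Ig)^2|I|^{2\nu}$. Intervals with fewer test points have length $O(1/n)$. Therefore
$$D(g)^2\lesssim n^{-1}\sum_{j\in J}\langle p,\phi_j\rangle^2+n^{-2k}\|u\|_\infty^2 .$$
By (5),
$$0\le\langle p,\phi_j\rangle\le\langle y,\phi_j\rangle_++|\langle p-f,\phi_j\rangle|+|\langle\epsilon,\phi_j\rangle| .$$
Use (7), Bessel's inequality, (19) and $N_0/n\preceq h_*^{2s}$. They give
$$D(g)\preceq(1+\zeta)h_*^s. \tag{20}$$

If $g(0)>0$, then $1\in J$. The end point term in (7), together with (6) and (19), gives
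$$\max_{[0,\ell_0]}|u|\preceq h_*^{s-\nu}+(1+\zeta)n^{-1/2}\ell_0^{-\nu}. \tag{21}$$
If the end point test was omitted for lack of test points, then $\ell_0\lesssim1/n$, and (21) follows from $\|u\|_\infty\preceq1$. The same bound holds at the end point 1.

*Conclusion.* Put $h=\min(h_*,1/\hat K)$, so that $1\le h_*/h\preceq1$. The length $\ell$ in (4) is at most $\ell_0$, and $n^{-1/2}\asymp h_*^{s+1/2}$. Hence (19)–(21) give (3) and (4) with
$$b=CY^C(1+\zeta)h_*^{s-m}$$
for a sufficiently large constant $C$.

Theorem 4 provides $w$ with $Z_0(w)\le\hat M$ and $\|w-u\|_r\lesssim b$. Integrate $w-u$ from 0 a total of $k$ times and add $p$. The resulting function satisfies the constraint in Step 3 and lies within $O(b)$ of $p$ in $W^{m,2}$. Thus $\|\hat f-f\|_m\lesssim b+1/n$, and
$$EW(\hat f)\lesssim Eb^2+n^{-2}\lesssim n^{-2(s-m)/(2s+1)}$$
uniformly over $\mathcal F(s,R)$. ∎
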